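# Multi-Fidelity Bayesian Optimization without Knowing Which Sources Are Reliable

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity Bayesian optimization (MFBO) saves budget by querying cheap approximations of an expensive objective. Its guarantees normally rest on known bias bounds, a known ordering of the sources, or a correct joint model. We determine the cost of doing without all three. The auxiliary sources may be arbitrary functions, each accurate in some regions and adversarial in others. We give a wrapper that runs any bias-tolerant optimizer on such sources, and we compare it with an oracle that knows every bias up to a factor $\kappa$ and sends each query to the cheapest adequate source. Without noise, for $\kappa\ge2$, the overhead is linear in the number of sources, which is optimal. With Gaussian noise the same holds up to logarithmic factors for $\kappa>3$. Both thresholds are sharp: below them, every algorithm suffers an overhead exponential in the number of sources on some problem. We deduce a no-harm guarantee that holds for adversarial sources and at every horizon. For Matérn objectives, we also obtain an algorithm that competes, instance by instance, with every correct algorithm that knows the biases up to a constant factor.

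## 1 INTRODUCTION

Bayesian optimization (BO) searches for the maximum of a function that can be evaluated only at high cost. It fits a surrogate, usually a Gaussian process (GP), and lets the surrogate choose the next evaluation. Often there are also cheaper information sources (ISs), such as coarse simulators, learned predictors or human experts. Multi-fidelity BO tries to move most of the search onto them.

This works when the user knows how far each IS can be trusted. Mikkola et al. (2023) showed empirically that otherwise MFBO can do worse than single-fidelity BO (SFBO). Their remedy, rMFBO, feeds pseudo-observations to a single-fidelity optimizer. They wanted a building block that does no harm when the ISs are bad, saves budget when they are good, and accommodates experts who know only part of the domain. Their theorem addresses the first aim. It assumes that all ISs are drawn from a known joint GP, and its bound grows exponentially with the number of rounds. It does not show that budget is ever saved.

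The underlying question is how much of the benefit of reliable ISs can be kept when nobody says which ones are reliable, where, or to what accuracy. We answer it for optimizers treated as black boxes. Suppose there are $m$ ISs and $N$ regions, and the optimizer asks for $J$ different accuracies. Let $H$ be its cost when an oracle, knowing all biases up to a factor $\kappa$, routes its queries. Let $V$ be the cost of one accurate evaluation of the objective. The worst-case ratio between the budget needed without the oracle and $H+V$ is as follows.

| | $1\le\kappa<2$ | $2\le\kappa<3$ | $\kappa>3$ |
|---|---|---|---|
| No noise | $e^{\Omega(m)}$ | $\Theta(mNJ)$ | $\Theta(mNJ)$ |
| Gaussian noise | $e^{\Omega(m)}$ | $e^{\Omega(m)}$ | $\tilde\Theta(mNJ)$ |

The exponential entries already hold with $N=1$ and $J\le m$. The upper bounds assume nothing about the auxiliary ISs, and nothing about the objective beyond what the optimizer needs.

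The noisy row is the main contribution. A BO algorithm typically takes one noisy sample per point, and a bias much smaller than the noise cannot be seen in one sample. Such biases can still accumulate and mislead the optimizer. Our wrapper, the *referee*, audits each query to a random depth. The depth is chosen so that the chance of catching a bad IS is proportional to the statistical damage its answer would cause.

## 2 PRELIMINARIES

### Problem setup

There are $m\ge2$ measurable functions $f^{(1)},\dots,f^{(m)}:\mathcal X\to\mathbb R$, with known costs $0<\lambda_1\le\dots\le\lambda_m$. The objective, or *primary* IS, is $f=f^{(m)}$. The others are *auxiliary*. A query to IS $\ell$ at $x$ costs $\lambda_\ell$ and returns $f^{(\ell)}(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$ is known. The regret of a point is $R(x)=\sup f-f(x)$. A choice of the $m$ functions is an *instance*.

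### Reliability

The user fixes a partition of $\mathcal X$ into $N$ regions; $N=1$ is the usual model. The bias of IS $\ell$ on a region $C$ is
$$\zeta_\ell(C)=\sup_{x\in C}|f^{(\ell)}(x)-f(x)|\in[0,\infty].$$
The biases are unknown and need not be related to the costs.

**Definition 1 (Reliable IS).** Fix a *slack* $\kappa\ge1$. IS $\ell$ is *reliable* for region $C$ and tolerance $a>0$ if $\kappa\,\zeta_\ell(C)\le a$. We write $\lambda^*(C,a)$ for the lowest cost of such an IS. The primary IS is always reliable.

Thus $\lambda^*(C,a)$ is the price of accuracy $a$ for someone who has been told the bias bounds $\kappa\zeta_\ell(C)$.

### Optimizers

**Definition 2 (Client).** A *client* is a sequential, possibly randomized algorithm with a set $\mathcal A$ of $J$ positive tolerances. At round $t$ it either stops and returns a point, or issues a *request* $(x_t,a_t)\in\mathcal X\times\mathcal A$ and receives an answer $y_t$. A run is *valid* if
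$$y_t=f(x_t)+b_t+\sigma\xi_t,\qquad |b_t|\le a_t.$$
Here $b_t$ may depend on the instance, on the interaction so far and on outside randomness. The variable $\xi_t$ is standard normal and independent of all that precedes it, including $b_t$.

The *class* of a request $(x,a)$ is $c=(C,a)$, where $C$ is the region containing $x$. The *informed cost* of a sequence of requests is the sum of $\lambda^*(c)$ over those requests.

**Definition 3 (Success).** A client is *$(\varepsilon,H,\delta_0)$-successful* on an instance if, in every valid run, with probability at least $1-\delta_0$ it stops with informed cost at most $H$ and returns a point of regret at most $\varepsilon$.

We assume $H\ge\lambda_1$ and write
$$K=mNJ,\qquad a_{\min}=\min\mathcal A,\qquad V=\lambda_m\left(1+\sigma^2/a_{\min}^2\right).$$

## 3 RELATED WORK

Known bias bounds underlie the guarantees of Kandasamy et al. (2016) for GPs, of Poiani et al. (2024) for finitely many arms, and of de Montbrun and Gerchinovitz (2024) for Lipschitz functions. Our clients follow the protocol of the last paper, with noise added. Fiegel et al. (2020) adapt to an unknown bias with a specific tree search. They assume that a global bias bound improves with cost, and they allow monotone distortions of the ISs, which we do not treat.

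Non-hierarchical or input-dependent fidelity has been handled through joint probabilistic models (Poloczek et al., 2017; Fan et al., 2024; Lu et al., 2026). Hossen et al. (2026) give a regret bound that is independent of the size of the bias. We know of no earlier result that recovers the savings of an informed algorithm for an arbitrary noisy optimizer and arbitrary ISs.

Several of our ingredients have precedents.

- Settling a disagreement with a trusted query is the idea of refereed games (Feige and Kilian, 1997). It is used in learning by Awasthi et al. (2017) and Canetti et al. (2025). Our noiseless referee combines it with a harmonic allocation of budget like that of Fiegel et al. (2020).
- The random audit depth is a form of Levin's work investment strategy (see Goldreich, 2017).
- The noisy lower bound uses the task of producing a string weakly correlated with a hidden one, due to Gavinsky et al. (2019). It also uses a table indexed by such strings, as do Ben-David and Blais (2020).
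- The constants 2 and 3 also occur in density estimation (Bousquet et al., 2019). There they separate improper from proper estimators, whereas our lower bounds place no restriction on the algorithm.

## 4 PITFALLS OF SIMPLE REMEDIES

Four natural approaches fall short of a linear overhead.

*Gating by posterior variance.* For a fixed kernel, the GP posterior variance does not depend on the observed values. It cannot reveal that an IS violates the model.

*Validating an IS against the objective.* An IS may equal $f$ except on a narrow peak that contains the maximum. Detecting this with primary queries amounts to solving the single-fidelity problem.

*Guessing.* One can rerun the client for each assignment of ISs to classes. There are $m^{NJ}$ assignments.

*Averaging out the noise.* One can repeat each query about $\sigma^2/a^2$ times and then compare the ISs as if they were noiseless. This multiplies the cost by a power of the target accuracy.

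## 5 THE REFEREE ALGORITHM

For each class $c$, the referee keeps a set $S_c$ of surviving ISs, initially all $m$, and counts the requests received. It compares the survivors with one another. When they contradict each other it opens a *dispute*, in which primary queries eliminate at least one of them. Throughout, $z=a/\kappa$ for a request of tolerance $a$.

**Without noise.** At the $n$-th request $(x,a)$ of class $c$, the referee queries every $\ell\in S_c$ with $n\lambda_\ell\le H$. It halts if there is none. If the intervals $[f^{(\ell)}(x)-z,f^{(\ell)}(x)+z]$ have a common point, it answers with such a point. Otherwise it queries $f(x)$, answers with that value, and deletes from $S_c$ every queried IS whose interval misses $f(x)$.

**With noise.** Let $\kappa>3$ and $\delta\in(0,1)$, and set
$$T=\lfloor H/\lambda_1\rfloor,\qquad L=\log\frac{(m+1)T}{\delta},\qquad \Phi=1+(1+\log m)\Big(1+\log_2\frac{\lambda_m}{\lambda_1}\Big),$$
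$$\rho=\frac{32L\Phi}{\delta^2},\qquad r(k)=\sigma\sqrt{\frac{2L}{k}},\qquad k_0=\Big\lceil\frac{72L\sigma^2}{(1-3/\kappa)^2a_{\min}^2}\Big\rceil,\qquad r_0=r(k_0).$$
The choice of $k_0$ ensures that, for every tolerance $a$,
$$3z+6r_0\le a.\tag{1}$$
The *tier* of IS $\ell$ is $\lfloor\log_2(\lambda_\ell/\lambda_1)\rfloor$. The *pool* of class $c$ consists of the members of $S_c$ of lowest tier.

> **Algorithm 1 (Noisy referee).** On the $n$-th request $(x,a)$ of class $c$:
>
> 1. Halt if $S_c$ is empty or if $T$ requests have already been answered in total.
> 2. Draw $U$ uniformly from $(0,1)$ and set $w=\rho H/(nU)$.
> 3. *Audit.* For each $\ell\in S_c$, query IS $\ell$ at $x$ exactly $k_\ell=\min\{k_0,\lfloor w/\lambda_\ell\rfloor\}$ times. Let $I_\ell$ be the closed interval of radius $z+r(k_\ell)+r_0$ around the average. If $k_\ell=0$, let $I_\ell=\mathbb R$.
> 4. *Dispute.* If $\bigcap_{\ell\in S_c}I_\ell=\emptyset$, let $\bar y$ be the average of $k_0$ new primary queries at $x$. Delete from $S_c$ every $\ell$ with $\bar y\notin I_\ell$, and select the primary IS.
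> 5. If there is no dispute, select a uniformly random member of the pool.
> 6. Query the selected IS once more at $x$ and pass the result to the client.
>
> When the client stops, return its point.

The referee needs no information about the biases. Given a budget, one uses the largest $H$ of the form $2^i\lambda_1$ that Theorem 1 allows.

## 6 THEORETICAL RESULTS

The notation $\tilde O$ hides powers of the logarithms of $m$, $H/\lambda_1$, $\lambda_m/\lambda_1$ and $1+\sigma/a_{\min}$, and constants depending on $\kappa$ and $\delta$.

**Theorem 1 (Linear overhead).** Consider any instance and any client that is $(\varepsilon,H,\delta_0)$-successful on it.

(i) If $\sigma=0$ and $\kappa\ge2$, the noiseless referee spends at most $\Lambda_0=K(H+V)$. It has regret at most $\varepsilon$ with probability at least $1-\delta_0$.

(ii) If $\sigma>0$ and $\kappa>3$, Algorithm 1 has regret at most $\varepsilon$ with probability at least $1-\delta_0-3\delta$ when run with the budget
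$$\Lambda_0=\frac{K\rho H}{\delta}(1+\log T)(1+\log k_0)+K(k_0+1)\lambda_m+2H=\tilde O\big(K(H+V)\big).$$

*Proof.* See Supplementary A.1 and A.2. ∎

The factor $K$ cannot be improved, however large the slack. In the next two theorems an *algorithm* is any randomized query strategy. It may know the family of instances and need not use the client.

**Theorem 2 (Linear overhead is necessary).** Let $\sigma\ge0$, $\kappa\ge1$, $m\ge3$ and $N,J\ge1$. There are costs, a finite family of instances, and a client that is $(\varepsilon,H,1/100)$-successful on all of them, for some $\varepsilon>0$ and $H\ge V$, with the following property. Every algorithm with budget $KH/50$ has regret greater than $\varepsilon$ with probability at least $5/6$ on some instance of the family.

*Proof.* See Supplementary A.3. ∎

The conditions on the slack cannot be relaxed either.

**Theorem 3 (Sharp thresholds).** Suppose that $\sigma=0$ and $1\le\kappa<2$, or that $\sigma>0$ and $1\le\kappa<3$. There are an integer $M$ and a constant $c_0>0$, depending only on $\kappa$, such that the following holds for all large $J$, with $N=1$ and $m=MJ+1$.

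There are costs, a finite family of instances, and a client that is $(\varepsilon,J,1/100)$-successful on all of them, for some $\varepsilon>0$ and with $V\le1$. Yet every algorithm with budget $e^{c_0m}$ has regret greater than $\varepsilon$ with probability at least $9/10$ on some instance of the family. When $\sigma>0$, the logarithms hidden by $\tilde O$ are $O(m^2)$.

*Proof.* See Supplementary A.4. ∎

Theorem 1 combines with any SFBO algorithm.

**Corollary 1 ("No harm", with savings).** Let $\sigma$ and $\kappa$ be as in Theorem 1, and take $\delta=1/10$. Let $x^{\rm SF}$ be the output of any SFBO algorithm with budget $\Lambda$. Fix a client, $H$, $\varepsilon>0$ and $q\in(0,1)$. There is an algorithm with budget
$$\Lambda+O\big(\log\tfrac2q\big)\Big(\Lambda_0+\lambda_m+\lambda_m\sigma^2\varepsilon^{-2}\log\tfrac2q\Big)$$
whose output $\hat x$ satisfies the following with probability at least $1-q$.

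(i) On every instance, $R(\hat x)\le R(x^{\rm SF})+\varepsilon$.

(ii) If the client is $(\varepsilon,H,1/5)$-successful on the instance, then also $R(\hat x)\le2\varepsilon$.

*Proof.* Run the SFBO algorithm and $G=\lceil\log_2(2/q)\rceil$ independent copies of the referee, each capped at $\Lambda_0$. Query $f$ at each returned point $1+\lfloor8\sigma^2\varepsilon^{-2}\log(2(G+1)/q)\rfloor$ times, and return the point with the best average. With probability at least $1-q/2$, all averages are within $\varepsilon/2$ of their means. Then $\hat x$ is within $\varepsilon$ of the best candidate. In case (ii) each copy succeeds with probability at least $1/2$, so all fail with probability at most $q/2$. ∎

Part (i) comes simply from reserving budget for SFBO. It uses more extra budget than the single query in the theorem of Mikkola et al. (2023). In exchange it needs no model of the ISs, and its loss does not grow with the horizon. The substance is part (ii), because $\Lambda_0$ can be far below the cost of SFBO.

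## 7 APPLICATIONS TO GP-BASED OPTIMIZATION

### 7.1 Any acquisition function

Let $\sigma>0$. Suppose an SFBO algorithm reaches regret $\varepsilon$ in $n$ queries with probability $9/10$. View it as a client with the single tolerance $a=\sigma/(5\sqrt n)$. The Kullback–Leibler (KL) divergence between a valid run and an unbiased run is at most $na^2/(2\sigma^2)=1/50$. By Pinsker's inequality, the client is $(\varepsilon,\,n\max_C\lambda^*(C,a),\,1/5)$-successful. So entropy search or the knowledge gradient can be run on a collection of accurate regional experts without knowing which expert covers which region.

### 7.2 GP-UCB

GP-UCB (Srinivas et al., 2010) tolerates a much larger bias, namely its own posterior standard deviation. Let $\mathcal X$ be a compact metric space and $\mathsf k$ a continuous kernel with $\mathsf k(x,x)\le1$. Assume $\|f\|_{\mathcal H}\le B$, where $\mathcal H$ is the reproducing kernel Hilbert space of $\mathsf k$.

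Let $\gamma_n(S)$ be the supremum of $\frac12\log\det(I+\mathbf G)$ over Gram matrices $\mathbf G$ of $n$ points of $S$, with repetitions allowed and $\gamma_n(\emptyset)=0$. Suppose that $\bar n$ satisfies $16\beta^2\gamma\le\bar n\varepsilon^2$, where
$$\gamma=\gamma_{\bar n}(\mathcal X),\qquad \beta=B+\sigma\sqrt{2\gamma+2\log5}+2\sqrt\gamma .$$

**Proposition 1.** Let $\varepsilon\le\beta$, and let $\mathcal A$ be the set of powers of two in $(\varepsilon/(4\beta),1]$. There is a GP-UCB client that is $(\varepsilon,H,1/5)$-successful whenever
$$H\ge\sum_{C,\,a\in\mathcal A}\lambda^*(C,a)\cdot\max\Big\{n\le\bar n:\ na^2\le4\gamma_n\big(C\cap\{R\le4\beta a\}\big)\Big\}.$$

*Proof.* See Supplementary B.1. ∎

Accurate ISs are charged only for near-optimal parts of the domain. Kandasamy et al. (2016) obtain bounds of this form from known biases. By Theorem 1, the present bound holds, up to the stated overhead, with unknown regional biases.

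For example, suppose each region has some IS of cost at most $\lambda$ and bias at most $\varepsilon/(4\beta\kappa)$. Then the budget is $\tilde O(K(\bar n\lambda+V))$, against the single-fidelity bound $\bar n\lambda_m$. Here $V=O(\lambda_m(1+\sigma^2\beta^2/\varepsilon^2))$, so the term involving $\lambda_m$ has lost a factor $\gamma$.

### 7.3 Matérn objectives

The oracle of Definition 1 uses its knowledge only to route queries. For Matérn kernels we can compete with algorithms that use it in any way. Let $\mathcal X=[0,1]^d$, $N=1$, $\sigma>0$ and $\varepsilon\le1/2$, and let $\mathsf k$ be Matérn with smoothness $\nu>0$. Constants may depend on $\mathsf k$, $d$, $B$ and $\sigma$.

Call an algorithm *correct for the bounds* $\bar\zeta_1,\dots,\bar\zeta_{m-1}$ if it stops with regret at most $\varepsilon$, with probability at least $9/10$, on every instance with $\|f\|_{\mathcal H}\le B$ and $\zeta_\ell\le\bar\zeta_\ell$ for all $\ell<m$.

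**Theorem 4.** There are a constant $\kappa_0$ and an algorithm, which receives no information on the biases, with the following property. Take any instance with $\|f\|_{\mathcal H}\le B/2$, any bounds $\bar\zeta_\ell\ge\kappa_0\zeta_\ell$, and any algorithm correct for these bounds. Let $W$ be the expected cost of the latter on this instance. Then our algorithm has regret at most $\varepsilon$ with probability at least $3/4$ once its budget reaches
$$\tilde O\big(m\,(W+\lambda_m/\varepsilon^2)\big).$$

*Proof.* See Supplementary B.2. ∎

The term $\lambda_m/\varepsilon^2$ is the cost of measuring $f$ at one point to accuracy $\varepsilon$.

## 8 CONCLUSIONS

Approximate knowledge of which ISs are reliable is worth a factor linear in the numbers of sources, regions and accuracy levels. More precise knowledge can be worth an exponential factor. The transition occurs at slack 2 without noise and at slack 3 with noise. Above it, any bias-tolerant optimizer can use regional, unordered and adversarial ISs at nearly the best possible overhead.

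The results have limits. The noisy case $\kappa=3$ is not settled. The logarithmic factors of Algorithm 1 are not optimized, and we report no experiments. The noise level is common to all ISs and known, and the partition is fixed in advance. The referee works within a budget and does not certify its output. Finally, the instances of Theorem 3 are constructed for the purpose, and particular function classes may need less slack.

---

# Supplementary Material

## A Proofs

### A.1 Noiseless scenario: Theorem 1(i)

Outside disputes, IS $\ell$ is queried at most $H/\lambda_\ell$ times in each class. These queries cost at most $KH$ in total. Each dispute deletes an IS from some $S_c$, so the disputes cost at most $K\lambda_m=KV$.

A reliable IS is never deleted. Suppose the informed cost, including the current request, is at most $H$. If this is the $n$-th request of its class $c$, then $n\lambda^*(c)\le H$. So a reliable IS is queried, and the answer is within $2z\le a$ of $f(x)$.

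Extend the run by giving exact answers from the first request at which the informed cost exceeds $H$. The extended run is valid. With probability at least $1-\delta_0$, the client stops before any such request and has regret at most $\varepsilon$. ∎

### A.2 Noisy scenario: Theorem 1(ii)

We analyze Algorithm 1 without a cap on the budget, and bound its cost at the end.

An average of $k$ queries is *bad* if it differs from its mean by more than $r(k)$. Given the past, this has probability at most $e^{-L}$. Recursively, call round $t$:

- *live* if it has a request, all earlier rounds are clean, and the first $t$ requests have informed cost at most $H$;
- *clean* if it is live and none of its averages in steps 3 and 4 is bad.

There are at most $T$ live rounds, and at most one of them is not clean. Liveness is determined before $U$ is drawn. Cleanness is determined before step 5.

No reliable IS $\ell$ is deleted in a clean round. Indeed, if $k_\ell\ge1$, its average is within $r(k_\ell)+z+r_0$ of $\bar y$. So in a live round, $S_c$ contains a reliable IS $\ell^*$ of cost $\lambda^*=\lambda^*(c)$, and the referee does not halt. Moreover $n\lambda^*\le H$, and every member of the pool $P$ costs less than $2\lambda^*$.

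For $\ell\in P$, define
$$e_\ell=\big(|f^{(\ell)}(x)-f(x)|-a\big)_+,\qquad u_\ell=\frac{\rho H\,e_\ell^2}{128L\sigma^2n\lambda^*}.$$
Thus $e_\ell$ is the amount by which the bias of $\ell$ at $x$ exceeds the tolerance. Call $\ell$ *exposed* if $U<u_\ell$, and let $E\subseteq P$ be the set of exposed ISs.

**Lemma 1.** In a clean round, every exposed IS is deleted. In particular, there is a dispute if $E\ne\emptyset$.

*Proof.* Since $w\ge\rho H/n\ge2\lambda^*$, the integer $k=\lfloor w/(2\lambda^*)\rfloor$ is at least $\max\{1,w/(4\lambda^*)\}$. If $\ell$ is exposed, then
$$r(k)^2\le\frac{8L\sigma^2\lambda^*nU}{\rho H}<\frac{e_\ell^2}{16}.$$
Both $k_\ell$ and $k_{\ell^*}$ are at least $\min\{k,k_0\}$. Hence $r(k_\ell)$ and $r(k_{\ell^*})$ are at most $r(k)+r_0$. By (1),
$$|f^{(\ell)}(x)-f(x)|=a+e_\ell>3z+6r_0+4r(k)\ge3z+2r_0+2r(k_\ell)+2r(k_{\ell^*}).$$
Every point of $I_\ell$ is within $z+2r(k_\ell)+r_0$ of $f^{(\ell)}(x)$. Every point of $I_{\ell^*}$ is within $2z+2r(k_{\ell^*})+r_0$ of $f(x)$. So the two intervals are disjoint and a dispute occurs. As $\bar y\in I_{\ell^*}$, IS $\ell$ is deleted. ∎

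From now on, a subscript $t$ denotes the value of a quantity at round $t$.

**Lemma 2.** In every run,
$$\sum_{t\text{ live}}\frac{n_t\lambda_t^*}{H}\cdot\frac{|E_t|}{|P_t|}\le\Phi.$$

*Proof.* Fix a class. If $j$ members of a pool of size $p$ are deleted, then
$$\frac jp\le\frac1p+\frac1{p-1}+\dots+\frac1{p-j+1}.$$
By Lemma 1, the clean rounds whose pool lies in a given tier therefore contribute at most $1+\log m$ to $\sum_t|E_t|/|P_t|$. There are at most $1+\log_2(\lambda_m/\lambda_1)$ tiers, and a live round that is not clean contributes at most 1. So the sum of $|E_t|/|P_t|$ over the live rounds of the class is at most $\Phi$.

Let $H_c$ be the informed cost of the live rounds of class $c$. In these rounds $n_t\lambda^*_t\le H_c$. Since $\sum_cH_c\le H$, the claim follows. ∎

**Comparison with a valid run.** Define two processes.

- Under $\mathbb P'$, the referee acts normally through the clean rounds, and through steps 1–4 of a live round that is not clean. From the first round that is not clean onward, every answer is drawn from $\mathcal N(f(x_t),\sigma^2)$.
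- Under $\mathbb Q$, the rules are the same, except that in clean rounds the mean of the answer is projected onto $[f(x_t)-a_t,f(x_t)+a_t]$.

The run under $\mathbb Q$ is valid. The two processes have the same transition laws except for the answers in clean rounds.

In a clean round with a dispute, the answer comes from the primary IS and the two laws agree. In a clean round without a dispute, Lemma 1 gives $u_\ell\le U\le1$ for all $\ell\in P_t$. The selected IS $\ell$ is uniform on $P_t$, and the two laws have KL divergence
$$\frac{e_\ell^2}{2\sigma^2}=\frac{64Ln_t\lambda_t^*}{\rho H}\,u_\ell .$$
Condition on the history $\mathcal F_t$ up to and including the request of a live round $t$. The expected contribution of that round is then at most
$$\frac{64Ln_t\lambda_t^*}{\rho H}\cdot\frac1{|P_t|}\sum_{\ell\in P_t}\min\{1,u_\ell\}=\frac{64L}{\rho}\,\mathbb E'\Big[\frac{n_t\lambda^*_t}{H}\frac{|E_t|}{|P_t|}\,\Big|\,\mathcal F_t\Big].$$
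The chain rule and Lemma 2 give $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le64L\Phi/\rho=2\delta^2$. By Pinsker's inequality, the total variation distance is at most $\delta$.

Let $\mathcal G$ be the event that the client stops, all its requests occur in clean rounds, and its regret is at most $\varepsilon$. The live rounds contain at most $(m+1)T$ averages, so one is bad with probability at most $\delta$. Hence $\mathbb Q(\mathcal G)\ge1-\delta_0-\delta$, and $\mathbb P'(\mathcal G)\ge1-\delta_0-2\delta$. The real process coincides with $\mathbb P'$ while all rounds are clean, so it gives $\mathcal G$ the same probability.

**Cost.** At the $n$-th request of a class, the expected cost of auditing IS $\ell$ is
$$\lambda_\ell\sum_{k=1}^{k_0}\Pr(w\ge k\lambda_\ell)\le\frac{\rho H}{n}(1+\log k_0).$$
Summing over ISs, classes and $n\le T$ gives at most $K\rho H(1+\log T)(1+\log k_0)$. By Markov's inequality, the audits exceed the first term of $\Lambda_0$ with probability at most $\delta$.

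Each dispute deletes an IS from some $S_c$. So the disputes and their answers cost at most $K(k_0+1)\lambda_m$. On $\mathcal G$, every other answer costs at most $2\lambda_t^*$, for a total of at most $2H$. Thus, with probability at least $1-\delta_0-3\delta$, the event $\mathcal G$ holds and the cost is at most $\Lambda_0$. ∎

### A.3 Theorem 2

**Instances.** Let $n=10m$. Each of the $N$ regions has $J$ layers of $n$ points. Choose $a_J>\sigma\sqrt{2\log(100NJn)}$ and set $a_j=4\kappa a_{j+1}$ for $j<J$.

A point $x^*$ is chosen uniformly, say in region $C^*$ and layer $j^*$. The objective equals $4a_{j^*}$ at $x^*$ and zero elsewhere, and has cost $m$. IS 1 is identically zero and costs $1/(NJ)$. The other $m-2$ ISs cost 1. One of them, chosen uniformly, equals $f$, and the rest are zero. Put $\varepsilon=a_J$ and $H=2n$. Then $V\le2m\le H$.

**Client.** For $j=1,\dots,J$, the client requests each point of layer $j$ once, with tolerance $a_j$. It returns the first point whose answer exceeds $2a_j$. With probability at least $99/100$, all noise terms are smaller than $a_J$ in absolute value, and the client returns $x^*$.

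IS 1 is reliable for $(C,a_j)$ if $C\ne C^*$. It is also reliable if $j<j^*$, because then $4\kappa a_{j^*}\le a_j$. These requests cost at most $n$ in total. The remaining requests, at most $n$ in number, cost at most 1 each. So the informed cost is at most $H$.

**Lower bound.** We may give the algorithm noiseless values, since it can add the noise itself. It sees only zeros until it queries $x^*$ on an IS equal to $f$. Consider the run in which all answers are zero, which is independent of the instance. A query of cost $\lambda$ in that run is such a hit with probability at most $\lambda/((m-2)NJn)$. With budget $KH/50$, the probability of returning $x^*$ is therefore at most
$$\frac{2mNJn}{50(m-2)NJn}+\frac1{NJn}\le\frac{3}{25}+\frac1{30}<\frac16.\qquad∎$$

### A.4 Theorem 3

By scaling, assume $\sigma\in\{0,1\}$.

#### Common construction

The domain is a disjoint union of finite *blocks* $X_1,\dots,X_J$ and a finite set $Z$. Let $|X_i|=n_i$, with $n_1>\dots>n_J>n_{J+1}$ specified below, and put $z_i=4^{-J-i}$.

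The auxiliary ISs are indexed by pairs $(i,q)$ with $i\le J$ and $q\le M$. Those with first index $i$ form *group* $i$ and cost $1/n_i$. The primary IS costs $1/n_{J+1}$.

On each block $X_i$ we will define functions $g_1,\dots,g_M$ and $h$, a hidden index $p_i$ and a hidden subset $A_i$, such that
$$f=h\text{ on }X_i\setminus A_i,\qquad |f|\le3z_i\text{ on }X_i,\qquad|f-g_{p_i}|\le z_i\text{ on }X_i.$$
All random choices are independent across blocks.

On $X_j$, IS $(i,q)$ equals $f$ if $j<i$, equals $g_q$ if $j=i$, and is zero if $j>i$. On $Z$, every auxiliary IS equals 1. The objective equals $1+z_J$ at certain *winning* points of $Z$ and 1 on the rest of $Z$. Put $\varepsilon=z_J/2$. If a winning point exists, the points of regret at most $\varepsilon$ are exactly the winning ones.

IS $(i,p_i)$ has bias at most $z_i$ on the whole domain. The client will request each point of $X_i$ once, with tolerance $\kappa z_i$. Its informed cost is therefore at most $J$.

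Fix an algorithm with budget $\Lambda$. Call a query in $X_i$ *direct* if it goes to the primary IS or to a group beyond $i$. The algorithm makes at most

- $\Lambda n_{i+1}$ direct queries in $X_i$,
- $\Lambda n_i$ queries to group $i$, and
- $\Lambda n_{J+1}$ primary queries.

In the *null run*, direct queries are answered using $h$ in place of $f$, and primary queries in $Z$ have mean 1.

#### Noiseless scenario

Let $M=2$, $n_{J+1}=1$ and $n_i=(4^Jn_{i+1})^2$, so that $V=1$. Arrange $X_i$ as a square grid. Set $g_1=z_i$, $g_2=-z_i$ and $h=0$, and draw $p_i$ uniformly from $\{1,2\}$.

- If $p_i=1$, then $A_i$ is a uniformly random row, on which $f=2z_i$.
- If $p_i=2$, then $A_i$ is a uniformly random column, on which $f=-2z_i$.

Let $Z=\{1,2\}^J$, with the single winning point $(p_1,\dots,p_J)$.

Since $\kappa<2$, valid answers on $A_i$ have the sign of $f$. Every row meets every column. So $p_i=1$ exactly when some row receives only positive answers, and the client always finds the winning point.

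The real run agrees with the null run until a direct query lands in some $A_i$ or a primary query lands on the winning point. The null run is independent of the instance, and a given point of $X_i$ lies in $A_i$ with probability $n_i^{-1/2}$. So the algorithm returns the winning point with probability at most
$$J\Lambda4^{-J}+(\Lambda+1)2^{-J}.$$
For $\Lambda\le2^{J/2}$, this tends to zero.

#### Noisy scenario

Choose $M\ge2$ with $3-2/M>\kappa$, and put $\theta=\min\{1,3-2/M-\kappa\}$. Set
$$D=16^J=1/z_J,\qquad n_{J+1}=2D^2,\qquad n_i=D^4n_{i+1},\qquad\alpha_i=\frac1{Dn_{i+1}}.$$
Then $\alpha_in_i=D^3$, $V\le1$ and $\log n_1=O(J^2)$. Let $1\le\Lambda\le e^{J/(4M)}$. All limits are as $J\to\infty$.

**Instances.** Each $x\in X_i$ independently receives a uniform sign $s(x)$, a uniform index $o(x)\in\{1,\dots,M\}$, and a mark with probability $\alpha_i$. Draw $p_i$ uniformly from $\{1,\dots,M\}$. Let $A_i$ be the set of marked points with $o(x)=p_i$. On $X_i$, define
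$$g_q=2z_is\,\big(\mathbf 1\{o=q\}-1/M\big),\qquad h=z_is\,(1-2/M),\qquad f=h+2z_is\,\mathbf 1_{A_i}.$$
Then $|g_q-h|=z_i$ for all $q$, and $f-g_{p_i}=z_is$ on $A_i$. So the conditions of the common construction hold.

Let $Z$ be the set of sign vectors $u$ indexed by $X_1\cup\dots\cup X_J$. Call $u$ winning if, for every $i$,
$$\sum_{x\in A_i}u(x)s(x)\ge\tau_i:=\frac{\theta z_iD^3}{8M}.\tag{2}$$
The family consists of the instances with $|A_i|\ge D^3/(2M)$ for all $i$. By Chebyshev's inequality, the random instance belongs to it with probability at least $1-4JM/D^3$. In such instances $s$ is winning.

**Client.** The client returns the vector $u$ of the signs of its answers. On $A_i$ we have $sf=(3-2/M)z_i$. So for $x\in A_i$, the answer multiplied by $s(x)$ has mean at least $\theta z_i$, and
$$\mathbb E[u(x)s(x)\mid\text{past}]\ge\Pr(|\xi|\le\theta z_i)\ge\theta z_i/2.$$
Also $\tau_i\le\theta z_i|A_i|/4$. By the Azuma–Hoeffding inequality, (2) fails with probability at most
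$$\exp(-\theta^2z_i^2|A_i|/32)\le\exp(-\theta^2D/(64M)).$$
A union bound over the blocks shows that the client is $(\varepsilon,J,1/100)$-successful for large $J$.

**The signs are hidden to first order.** We now work with the unconditioned random instance. Let $\mathcal T$ be the transcript of the null run, including the algorithm's random choices. The client gains a correlation of order $z_i$ from one answer. The next lemma shows that a query to group $i$ gains only order $z_i^2$. The reason is that $\sum_qg_q=0$.

**Lemma 3.** Let $u\in Z$ be a function of $\mathcal T$, and let $Y_i=\sum_{x\in X_i}u(x)s(x)$. Then
$$\mathbb E|Y_i|\le26M\Lambda z_i^2n_i+\Lambda n_{i+1}+\sqrt{n_i}.$$

*Proof.* The likelihood of $\mathcal T$ factorizes over points, so the pairs $(s(x),o(x))$ are independent given $\mathcal T$. Put $\mu(x)=\mathbb E[s(x)\mid\mathcal T]$. The conditional variance of $Y_i$ is at most $n_i$, so
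$$\mathbb E|Y_i|\le\mathbb E\sum_{x\in X_i}|\mu(x)|+\sqrt{n_i}.$$
Points that receive a direct query contribute at most $\Lambda n_{i+1}$ to the sum.

For any $x\in X_i$, let $t$ range over the queries to group $i$ at $x$, and let $k$ be their number. Query $t$ goes to IS $(i,q_t)$, has noise $\xi_t$ and returns $y_t$. For $j\le M$, put $c_{tj}=2z_i(\mathbf 1\{q_t=j\}-1/M)$ and
$$w_j=\sum_tc_{tj}y_t,\qquad v_j=\frac12\sum_tc_{tj}^2,\qquad\Xi_j=\sum_tc_{tj}\xi_t,\qquad b=4z_i^2k.$$
Then $\sum_jw_j=0$, $v_j\le b/2$ and $|w_j-\Xi_j|\le b$.

Suppose $x$ receives no direct query. Bayes' rule gives
$$\mu(x)=\frac{\sum_je^{-v_j}\sinh w_j}{\sum_je^{-v_j}\cosh w_j}.$$
If $b\le1$ and all $|w_j|\le1$, the denominator is at least $M/2$, and $|e^{-v_j}\sinh w_j-w_j|\le w_j^2+b/2$. Since $\sum_jw_j=0$, we obtain
$$|\mu(x)|\le2\max_jw_j^2+b.$$
This also holds in the other cases, because $|\mu(x)|\le1$. If $b\le1$, then $w_j^2\le2\Xi_j^2+2b$. So in all cases
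$$|\mu(x)|\le4\sum_j\Xi_j^2+5b.$$

Each $\Xi_j$ is a martingale sum with a bounded number of terms, so $\mathbb E\,\Xi_j^2=\mathbb E\sum_tc_{tj}^2\le\mathbb E\,b$. The last bound therefore has expectation at most $(4M+5)\mathbb E\,b\le26Mz_i^2\,\mathbb E\,k$. Finally, the numbers $k$ sum to at most $\Lambda n_i$ over $x\in X_i$. ∎

**Lemma 4.** For large $J$, any function $u$ of $\mathcal T$ is winning with probability at most $\pi:=2e^{-J/(2M)}$.

*Proof.* By Lemma 3 and Markov's inequality,
$$\Pr\Big(Y_i>\frac{\theta z_in_i}{16}\Big)\le\frac{16}\theta\big(26M\Lambda z_i+\Lambda D^{-3}+D^{-2}\big)=O(\Lambda4^{-J}).$$
For large $J$, these probabilities sum to at most $e^{-J/(2M)}$.

Now condition on $\mathcal T$, $s$ and $o$, and suppose that $Y_i\le\theta z_in_i/16$ for all $i$. The indices $p_i$ and the marks play no role in the null run, so they keep their independent prior laws.

In block $i$, some $q$ satisfies
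$$\sum_{x\in X_i:\,o(x)=q}u(x)s(x)\le\frac{\theta z_in_i}{16M}.$$
If $p_i=q$, the left side of (2) has mean at most $\tau_i/2$ and variance at most $D^3$. By Chebyshev's inequality, (2) then holds with probability at most
$$\frac{4D^3}{\tau_i^2}\le\frac{256M^2}{\theta^2D}\le\frac12.$$
So each block fails (2) with probability at least $1/(2M)$, independently of the others. All blocks pass with probability at most $e^{-J/(2M)}$. ∎

**From the null run to the real run.** Compare the joint laws of instance and transcript in the two runs. The means of the answers differ in only two cases.

- A direct query in $A_i$ differs by $2z_i$. In the null run, each direct query in $X_i$ lands in $A_i$ with probability at most $\alpha_i$.
- A primary query at a winning point differs by $z_J$. By Lemma 4, each primary query of the null run is at a winning point with probability at most $\pi$.

The chain rule gives
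$$\mathrm{KL}(\text{null}\,\|\,\text{real})\le\sum_{i=1}^J\Lambda n_{i+1}\alpha_i\cdot2z_i^2+\Lambda n_{J+1}\,\pi\,\frac{z_J^2}2\le\frac{2J\Lambda}D+\Lambda\pi\longrightarrow0.$$
By Lemma 4 and Pinsker's inequality, the real run returns a winning point with probability tending to zero. The family has probability tending to one. So for large $J$, the success probability is below $1/10$ on one of its members. ∎

## B Proofs for GP-based optimization

### B.1 Proposition 1

Let $\mu_t$ and $s_t$ be the GP posterior mean and standard deviation after $t$ answers, computed with unit noise variance. At round $t$, the client picks $x_t$ maximizing $\mu_{t-1}+\beta s_{t-1}$. If $2\beta s_{t-1}(x_t)\le\varepsilon$, it returns $x_t$. Otherwise it requests $x_t$, with tolerance the largest power of two not exceeding $s_{t-1}(x_t)$. This tolerance lies in $\mathcal A$.

For any $n$ points of a set $S$, observed in sequence,
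$$\sum_{t\le n}s_{t-1}^2(x_t)\le2\sum_{t\le n}\log\big(1+s_{t-1}^2(x_t)\big)=2\log\det(I+\mathbf G)\le4\gamma_n(S).\tag{3}$$
Each request has $s_{t-1}^2(x_t)>\varepsilon^2/(4\beta^2)$. So the client makes fewer than $\bar n$ requests.

Let $\mu_t^0$ be the posterior mean computed from the unbiased values $y_i-b_i$. By Abbasi-Yadkori (2012, Theorem 3.11), with probability at least $4/5$, for all $t$ and $x$,
$$|\mu_t^0(x)-f(x)|\le\Big(B+\sigma\sqrt{2\gamma_t(\mathcal X)+2\log5}\Big)s_t(x).$$

We bound the effect of the bias as in Bogunovic and Krause (2021). Write $\mu_t(x)=\sum_i\omega_iy_i$. Then
$$s_t^2(x)=\Big\|\mathsf k(x,\cdot)-\sum_i\omega_i\mathsf k(x_i,\cdot)\Big\|_{\mathcal H}^2+\|\omega\|_2^2,$$
so $\|\omega\|_2\le s_t(x)$. By (3), $\sum_ib_i^2\le4\gamma$. Hence $|\mu_t-\mu_t^0|\le2\sqrt\gamma\,s_t$, and $|\mu_t-f|\le\beta s_t$ throughout the run.

It follows that $R(x_t)\le2\beta s_{t-1}(x_t)$. So the output has regret at most $\varepsilon$, and every request of tolerance $a$ lies in $\{R\le4\beta a\}$.

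Suppose there are $n$ requests of class $(C,a)$. Discarding the other observations can only increase posterior variances. Applying (3) to these requests alone gives $na^2\le4\gamma_n(C\cap\{R\le4\beta a\})$. ∎

### B.2 Theorem 4

We construct a client and show that its informed cost at slack 4 is controlled by $W$. The client uses standard local polynomial elimination. The lower bound on $W$ uses local bumps, as in Shekhar and Javidi (2022). Since $N=1$, we write $\lambda^*(a)$ for $\lambda^*(\mathcal X,a)$.

The Matérn space is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Wendland, 2005, Chapter 10). There is thus a constant $c_1\ge1$ with the following two properties.

- *Interpolation.* On a dyadic cube of side $2^{-j}$, consider tensor Lagrange interpolation of coordinate degree $\lceil\nu+d/2\rceil$ on the regular grid. It has Lebesgue constant at most $c_1$ and uniform error at most $c_1\|f\|_{\mathcal H}2^{-j\nu}$. This follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980), the Sobolev embedding and scaling.
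- *Bumps.* Fix a smooth $\varphi$ supported in $(-1,1)^d$, with $0\le\varphi\le\varphi(0)=1$. By scaling, $\|\varphi((\cdot-x)/w)\|_{\mathcal H}\le c_1w^{-\nu}$ for all $x\in\mathcal X$ and $0<w\le1$.

**Client.** Put $a_j=B2^{-j\nu}$ and $\eta_j=3c_1a_j$. Let $j^*$ be the first $j\ge0$ with $2\eta_j\le\varepsilon$. Let $L'=O(\log(1/\varepsilon))$ be the logarithm of five times the total number of grid nodes, counted cube by cube, over levels $0,\dots,j^*$.

Initially $[0,1]^d$ is the only active cube. Phase $j=0,\dots,j^*$ has three steps.

1. Request each node of each active cube $\lceil2\sigma^2L'/a_j^2\rceil$ times, with tolerance $a_j$.
2. Interpolate the averages on each active cube.
3. Keep the cubes whose interpolant has maximum within $2\eta_j$ of the overall maximum, and make their dyadic children the new active cubes.

After the last phase, the client returns a maximizer of that phase's interpolants.

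With probability at least $4/5$, all averages in each phase $j$ are within $2a_j$ of $f$. Then all interpolants are within $\eta_j$ of $f$. On this event a cube containing a maximizer of $f$ is always kept, every kept cube meets $\{R\le4\eta_j\}$, and the output has regret at most $\varepsilon$.

Let $Q_j$ be the number of closed dyadic cubes of level $j$ that meet $\{R\le4\eta_j\}$. The informed cost is at most
$$O(L')\Big(\lambda_m+\sum_{j<j^*}Q_j\,\lambda^*(a_{j+1})/a_j^2\Big).\tag{4}$$

**Lower bound on $W$.** Set $\kappa_0=1+96c_12^\nu$, and assume $W<\infty$. We claim that, for each $j<j^*$,
$$Q_j\,\lambda^*(a_{j+1})/a_j^2=O(W+\lambda_m/\varepsilon^2).\tag{5}$$
Note that $\varepsilon<2\eta_j$. Let $w=(48c_1^2)^{1/\nu}2^{-j}$. If $w>1$, then $Q_j=O(1)$ and (5) is immediate.

Otherwise, a greedy choice gives $Q'=\Omega(Q_j)$ points of $\{R\le4\eta_j\}$ at mutual sup-distance at least $2w$. For each such point $x$, consider the bump $8\eta_j\varphi((\cdot-x)/w)$, which has norm at most $B/2$. Form an alternative instance by adding this bump to the primary IS and to every auxiliary IS with $\bar\zeta_\ell<\zeta_\ell+8\eta_j$.

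The modified ISs keep their biases. The others have bias at most $\zeta_\ell+8\eta_j\le\bar\zeta_\ell$. So the competing algorithm must be correct on the alternative. There the maximum exceeds the original $\sup f$ by at least $4\eta_j>\varepsilon$. Hence the output lies in the support of the bump with probability at least $9/10$.

The supports are disjoint. So for all but at most one bump, the output lies in its support with probability at most $1/2$ on the true instance. For each of these bumps, data processing shows that the KL divergence of the true run from the alternative run is at least $\frac12\log\frac{25}9>\frac12$. By the chain rule, the expected number of queries to modified ISs inside the support is then at least $\sigma^2/(8\eta_j)^2$.

A modified auxiliary IS has $(\kappa_0-1)\zeta_\ell<8\eta_j$, which gives $4\zeta_\ell\le a_{j+1}$. So every modified IS costs at least $\lambda^*(a_{j+1})$. Summing over the bumps,
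$$W\ge(Q'-1)\,\lambda^*(a_{j+1})\,\sigma^2/(8\eta_j)^2,$$
which proves (5).

**Conclusion.** By (4) and (5), the client is $(\varepsilon,H,1/5)$-successful at slack 4 with
$$H=O\big(\log^2(1/\varepsilon)\,(W+\lambda_m/\varepsilon^2)\big).$$
Also $J=O(\log(1/\varepsilon))$ and $V=O(\lambda_m/\varepsilon^2)$. Theorem 1(ii) with $\kappa=4$ and $\delta=1/60$ completes the proof. ∎
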